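# HOW MUCH FRICTION RESTORES SHADOWING FOR SECOND-ORDER ADMM FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Shin and Yun showed that the frictionless second-order ADMM flow of a $C^2$ strongly convex function lacks even the eventual shadowing property. We ask how much constant friction $\gamma$ restores shadowing, on the whole phase space and without reparametrization of time, for all $C^2$ objectives on $\mathbb R^n$ whose Hessian lies between $\mu$ and $L$ in the ADMM metric. Any $\gamma>0$ gives eventual shadowing. For shadowing itself we prove a dichotomy: either all these flows have the Lipschitz shadowing property, or a generic one does not have the shadowing property. The first case holds for every $\gamma>0$ if $n=1$. If $n\ge3$, it holds exactly when $\gamma>\sqrt L-\sqrt\mu$, and we find the optimal shadowing radius in an explicit norm. If $n=2$, it still holds slightly below $\sqrt L-\sqrt\mu$, but not at or below half of this value.

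2020 *Mathematics Subject Classification.* Primary 37N40; Secondary 37C50, 90C25.

*Key words and phrases.* Shadowing property, ADMM, heavy ball flow, friction, generic property.

## 1. Introduction

A computed trajectory of a differential equation picks up a small error at every step. The shadowing property asks that an exact trajectory stay near it at all times, while the eventual shadowing property asks this only after a transient. For a flow that models an optimization method the difference matters, since the transient is where the minimization takes place.

Jung, Shin and Yun [7] studied eventual shadowing for the continuous limits of the alternating direction method of multipliers (ADMM) derived in [4]. For a $C^2$ strongly convex function $V$ and a positive definite matrix $\lambda$, they proved that it holds for $\dot X=-\lambda\nabla V(X)$ and fails for $\ddot X=-\lambda\nabla V(X)$. The failure comes from conservation of energy. We therefore add a friction $\gamma>0$ and consider

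$$
\begin{cases}\dot X=Y,\\ \dot Y=-\gamma Y-\lambda\nabla V(X).\end{cases}\tag{1.1}
$$

For $V(x)=g_1(x)+g_2(Ax)$ and $\lambda=(A^\top A)^{-1}$, this is the continuous limit of heavy ball ADMM [5]. For $\lambda=I$ it is Polyak's heavy ball equation. We fix $0<\mu<L<\infty$ and assume the following:

(H1) $\lambda$ is a symmetric positive definite $n\times n$ matrix.

(H2) $V:\mathbb R^n\to\mathbb R$ is $C^2$ and $\mu\lambda^{-1}\preceq\nabla^2V(x)\preceq L\lambda^{-1}$ for all $x$.

How large must $\gamma$ be for all these flows to have the shadowing property? Every orbit converges exponentially as soon as $\gamma>0$, so one might expect any friction to suffice. This is true only in dimension one. With $\Gamma=\sqrt L-\sqrt\mu$ and some $\eta=\eta(\mu,L)>0$, we obtain:

| Dimension | Lipschitz shadowing for every $V$ | No shadowing for generic $V$ |
|---|---|---|
| $n=1$ | $\gamma>0$ | never |
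| $n=2$ | $\gamma>\Gamma-\eta$ | $\gamma\le\Gamma/2$ |
| $n\ge3$ | $\gamma>\Gamma$ | $\gamma\le\Gamma$ |

For $n=2$ and each remaining value of $\gamma$, one of the two conclusions holds, but we do not determine which.

Orvieto and Lucchi [10] obtained shadowing for the heavy ball method on quadratics and their small perturbations, and left general strongly convex objectives open. They work with a discretization, whereas we study the flow. The closest result for the flow is due to Monmarché [8, Proposition 4]. He showed that $\gamma>\Gamma$ is the sharp condition for all these vector fields to be contracting in a constant quadratic norm. The contraction rate that we use appears, for large friction, in Dalalyan and Riou-Durand [2]. Thus the sufficiency of $\gamma>\Gamma$ is a consequence of known results. However, the lack of such a norm does not decide shadowing, as the first two rows of the table show. Our contributions are the dichotomy, the negative results, the positive results for $\gamma\le\Gamma$, and the optimality of the radius.

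Prescribing unfavorable Hessians along an orbit is an idea used by Attia and Koren [1] for the iterates of Nesterov's method. For a flow, the Hessian in the direction of motion is determined by the orbit, and this is why the dimension matters. Rotating examples were used in [6, 11] to study convergence of single heavy ball trajectories.

Section 2 contains the definitions and the main statements. Section 3 proves the dichotomy and settles $n=1$ and $n\ge3$. Section 4 treats $n=2$. Two standard facts are proved in the Appendix.

## 2. Preliminary definitions and statements

Let $f$ be a self-map of a normed space. A sequence $(z_k)_{k\ge0}$ is a *$\delta$-pseudo-orbit* if $\|f(z_k)-z_{k+1}\|\le\delta$ for all $k$. It is *$\epsilon$-shadowed* if some $z$ satisfies $\|f^k(z)-z_k\|\le\epsilon$ for all $k\ge0$, and *eventually $\epsilon$-shadowed* if some $z$ satisfies this for all large $k$.

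**Definition 2.1.** The map $f$ has the *(eventual) shadowing property* if to each $\epsilon>0$ there corresponds $\delta>0$ for which all $\delta$-pseudo-orbits are (eventually) $\epsilon$-shadowed. It has the *Lipschitz shadowing property* with constant $C$ if, for each $\delta>0$, all $\delta$-pseudo-orbits are $C\delta$-shadowed. As in [7], a flow has one of these properties if its time $T$-map does for some $T>0$.

The vector field of (1.1) is $C^1$ and globally Lipschitz, so it generates a $C^1$ flow $\varphi^V$ on $\mathbb R^{2n}$. The shadowing property of $\varphi_T^V$ depends neither on the norm nor on $T>0$ (see the Appendix).

**Definition 2.2.** Let $\mathcal S$ be the set of functions satisfying (H2), with the topology of $C^2$ convergence on compact sets. This space is completely metrizable. A property holds for *generic* $V$ if it holds on a countable intersection of open dense subsets of $\mathcal S$.

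Throughout the paper, we write

$$
m=\frac{L+\mu}2,\qquad b=\frac{L-\mu}2,\qquad
\nu=\max\Big\{m-\frac{\gamma^2}4,\ \frac{\gamma^2}4-\mu\Big\}^{1/2},\qquad
\chi=\frac{(\nu-\gamma/2)^2-\mu}{2\nu}.
$$

Euclidean vector and operator norms are denoted by $|\cdot|$. On the phase space we use the norm

$$
\|(X,Y)\|^2=\big|\lambda^{-1/2}(Y+\tfrac\gamma2X)\big|^2+\nu^2\big|\lambda^{-1/2}X\big|^2\tag{2.1}
$$

and its operator norm.

**Theorem 2.3.** *Let $\gamma>0$. Then $\varphi^V$ has the eventual shadowing property for every $V\in\mathcal S$. Moreover, exactly one of the following holds, and which one depends only on $n,\gamma,\mu,L$.*

(I) *There are $K,\rho>0$ such that*
$$\|\varphi^V_t(z)-\varphi^V_t(z')\|\le Ke^{-\rho t}\|z-z'\|$$
*for all $V\in\mathcal S$, $z,z'\in\mathbb R^{2n}$ and $t\ge0$. All the maps $\varphi_1^V$ have the Lipschitz shadowing property with a common constant.*

(II) *For generic $V\in\mathcal S$, the flow $\varphi^V$ does not have the shadowing property.*

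The next result decides between the two cases when $n\neq2$.

**Theorem 2.4.** *If $n=1$, then* (I) *holds for every $\gamma>0$. If $n\ge3$, then* (I) *holds if and only if $\gamma>\sqrt L-\sqrt\mu$.*

Above the threshold, the best shadowing radius can be computed.

**Theorem 2.5.** *Let $n\ge3$, $\gamma>\sqrt L-\sqrt\mu$ and $T>0$, and use the norm* (2.1). *Then $\chi<0$, and for every $V\in\mathcal S$ each $\delta$-pseudo-orbit of $\varphi^V_T$ is $\delta/(1-e^{\chi T})$-shadowed. For generic $V\in\mathcal S$ this radius is optimal for all $\delta>0$: whenever $0<\epsilon<\delta/(1-e^{\chi T})$, some $\delta$-pseudo-orbit of $\varphi^V_T$ is not $\epsilon$-shadowed.*

## 3. Proof of the theorems

The substitution $(X,Y)=(\lambda^{1/2}x,\lambda^{1/2}y)$, with $V$ replaced by $V(\lambda^{1/2}\,\cdot)$, reduces every statement to $\lambda=I$. We assume this from now on. Then (H2) reads $|\nabla^2V-mI|\le b$.

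We call $V\in\mathcal S$ *strict* if $\sup|\nabla^2V-mI|<b$, and *normalized* if $V(0)=0$ and $\nabla V(0)=0$. Every $V$ is normalized by a translation and the addition of a constant. Put $q(x)=\frac m2|x|^2$. The functions $(1-s)V+sq$, $0<s\le1$, are strict and tend to $V$ as $s\to0$. The class $\mathcal S$ is also invariant under scaling:

$$
V_R(x)=R^2V(x/R),\qquad \varphi_t^{V_R}(Rz)=R\,\varphi_t^V(z).\tag{3.1}
$$

Let $F(x,y)=(y,-\gamma y-\nabla V(x))$. If $V$ is normalized, then $\mu|x|\le|\nabla V(x)|\le L|x|$, and hence

$$
C^{-1}|z|\le|F(z)|\le C|z|\tag{3.2}
$$

with $C$ depending only on $\gamma,\mu,L$, and locally bounded in these parameters.

A measurable symmetric matrix function $H(t)$ with $|H-mI|\le b$ is called *admissible*. Let $\Phi_H(t)$ be the operator $(w,\dot w)(0)\mapsto(w,\dot w)(t)$ of the equation

$$
\ddot w+\gamma\dot w+H(t)w=0.\tag{3.3}
$$

If $x(t)$ is the position component of $\varphi^V_t(z)$, then $D\varphi^V_t(z)=\Phi_H(t)$ with $H(t)=\nabla^2V(x(t))$. We will repeatedly use that

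$$
H_j\to H\text{ weakly}^*\text{ in }L^\infty(0,T)\quad\Longrightarrow\quad\Phi_{H_j}\to\Phi_H\text{ uniformly on }[0,T].\tag{3.4}
$$

Indeed, solutions with fixed initial data are bounded in $W^{2,\infty}$, hence precompact in $C^1$, and each limit is the unique solution of the limit equation. The same argument allows frictions $\gamma_j\to\gamma$. Note that bounded almost everywhere convergence implies weak$^*$ convergence.

Finally, define

$$
a(t)=\sup\{\|D\varphi_t^V(z)\|:V\in\mathcal S,\ z\in\mathbb R^{2n}\}.
$$

This is the best common Lipschitz constant of the maps $\varphi^V_t$. It is locally bounded and $a(s+t)\le a(s)a(t)$, so it decays exponentially if $a(t)<1$ for one $t>0$. For a $\delta$-pseudo-orbit of $f=\varphi_T^V$, we have

$$
\|z_k-f^k(z_0)\|\le\sum_{j=1}^k\|f^{k-j}(z_j)-f^{k-j}(f(z_{j-1}))\|\le\delta\sum_{i\ge0}a(iT).\tag{3.5}
$$

Consequently,

$$
\text{(I) holds}\iff a(t)<1\text{ for some }t>0.\tag{3.6}
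$$

This equivalence remains true if $a$ is defined with any other norm.

We begin with the positive results. The lower bound in the first lemma is the key to dimension one.

**Lemma 3.1.** *There are $K,\sigma>0$, depending only on $\gamma,\mu,L$, such that every normalized $V\in\mathcal S$ satisfies*
$$
K^{-1}e^{-(\gamma-\sigma)t}|z|\le|\varphi^V_t(z)|\le Ke^{-\sigma t}|z|,\qquad\forall z\in\mathbb R^{2n},\ t\ge0.
$$

*Proof.* Let $E=V(x)+\frac12|y|^2+c\langle x,y\rangle$ with $c>0$. Along an orbit,
$$
\dot E=-(\gamma-c)|y|^2-c\gamma\langle x,y\rangle-c\langle x,\nabla V(x)\rangle.
$$
Both $2V(x)$ and $\langle x,\nabla V(x)\rangle$ lie between $\mu|x|^2$ and $L|x|^2$. Hence
$$
\begin{aligned}
-\dot E&\ge(\gamma-c)|y|^2+c\gamma\langle x,y\rangle+c\mu|x|^2,\\
\dot E+2\gamma E&\ge c|y|^2+c\gamma\langle x,y\rangle+(\gamma\mu-cL)|x|^2.
\end{aligned}
$$
For small $c$, both quadratic forms are positive definite and $E$ is comparable to $|z|^2$. Thus $-2(\gamma-\sigma)E\le\dot E\le-2\sigma E$ for some $\sigma>0$, and integration gives the result. □

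**Lemma 3.2.** *If $n=1$, then* (I) *holds.*

*Proof.* We use the classical triangular form of the linearization of a planar flow [3]. Let $V$ be normalized, $z\ne0$ and $z_k=\varphi^V_k(z)$. At $z_k$, take the positively oriented Euclidean orthonormal frame whose first vector is $F(z_k)/|F(z_k)|$. The map $D\varphi_1^V(z_{k-1})$ sends $F(z_{k-1})$ to $F(z_k)$, and its determinant is $e^{-\gamma}$ because $\operatorname{div}F=-\gamma$. Its matrix in these frames is therefore
$$
\begin{pmatrix}\alpha_k&c_k\\0&\alpha_k'\end{pmatrix},\qquad
\alpha_k=\frac{|F(z_k)|}{|F(z_{k-1})|},\qquad\alpha'_k=\frac{e^{-\gamma}}{\alpha_k},\qquad|c_k|\le C.
$$
Here and below, $C$ depends only on $\gamma,\mu,L$.

By (3.2) and the upper bound in Lemma 3.1, a product of $j$ consecutive $\alpha_k$ is at most $Ce^{-\sigma j}$. By the lower bound, the same is true of the $\alpha'_k$. So the diagonal entries of $D\varphi^V_N(z)$ are at most $Ce^{-\sigma N}$, and its corner entry satisfies
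$$
\Big|\sum_{k=1}^N\alpha_N\cdots\alpha_{k+1}\,c_k\,\alpha'_{k-1}\cdots\alpha'_1\Big|\le C^3Ne^{-\sigma(N-1)}.
$$
The resulting bound on $|D\varphi_N^V(z)|$ extends to $z=0$ by continuity. Hence $a(N)\to0$, and (3.6) applies. □

The next estimate is essentially contained in [2, 8]. We give the proof because its equality case is needed in Section 4.

**Lemma 3.3.** *In every dimension, $a(t)\le e^{\chi t}$ for $t\ge0$. Moreover, $\chi<0$ if and only if $\gamma>\Gamma$.*

*Proof.* Let $w$ solve (3.3) with $H$ admissible. Put $p=\dot w+\frac\gamma2w$ and $Q=\|(w,\dot w)\|^2=|p|^2+\nu^2|w|^2$. Since $\dot p=-\frac\gamma2p+\frac{\gamma^2}4w-Hw$, we get
$$
\dot Q=-\gamma Q+2\big\langle p,\big((\nu^2+\tfrac{\gamma^2}4)I-H\big)w\big\rangle.\tag{3.7}
$$
As $\nu^2+\gamma^2/4\ge m$, the matrix in (3.7) has norm at most $\nu^2+\gamma^2/4-\mu$. Together with $2|p||w|\le Q/\nu$, this gives $\dot Q\le2\chi Q$.

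If $\gamma^2\ge L+3\mu$, then $\gamma>\Gamma$, $\nu^2=\gamma^2/4-\mu$ and $\chi=\nu-\gamma/2<0$. Otherwise $\nu^2=m-\gamma^2/4$ and $\chi=(b-\gamma\nu)/(2\nu)$. In this case
$$
4(\gamma^2\nu^2-b^2)=(\gamma^2-\Gamma^2)\big((\sqrt L+\sqrt\mu)^2-\gamma^2\big),
$$
and the last factor is positive. □

For the negative results we must modify objectives without leaving $\mathcal S$. We use logarithmic cutoffs. Given $\beta>0$, there is $\Lambda>1$ such that for every $r>0$ some smooth $\psi:\mathbb R^n\to[0,1]$ satisfies

$$
\psi=1\text{ for }|x|\le r,\qquad\psi=0\text{ for }|x|\ge\Lambda r,\qquad|x||\nabla\psi|+|x|^2|\nabla^2\psi|\le\beta.\tag{3.8}
$$

To see this, compose a fixed smooth step function with $\log(|x|/r)/\log\Lambda$ and take $\Lambda$ large.

**Lemma 3.4.** *For each $b'<b$ there is $\Lambda>1$ with the following property. If $V_0,V_1\in\mathcal S$ are normalized, $|\nabla^2V_i-mI|\le b'$ and $r>0$, then some strict normalized $U\in\mathcal S$ equals $V_0$ for $|x|\le r$ and $V_1$ for $|x|\ge\Lambda r$.*

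*Proof.* Take $U=\psi V_0+(1-\psi)V_1$. We have $|V_0-V_1|\le b|x|^2$ and $|\nabla V_0-\nabla V_1|\le2b|x|$. The product rule and (3.8) give $|\nabla^2U-mI|\le b'+4b\beta$, which is less than $b$ for small $\beta$. □

The following lemma turns the accumulation of errors along one orbit of one objective into an obstruction for an open dense set of objectives. Testing shadowing on the linearized equation is a device of Pilyugin and Tikhomirov [12]. We precede the orbit segment by a long contracting stretch, so that no admissible change of the initial point can cancel the errors.

**Lemma 3.5.** *Let $n\ge2$ and $T,\delta,\epsilon>0$. Suppose that there are $W\in\mathcal S$, $z\in\mathbb R^{2n}$, $\xi\ne0$ and $N\in\mathbb N$ such that the vectors $\xi_k=D\varphi^W_{kT}(z)\xi$ satisfy*
$$
\delta\sum_{k=1}^N\frac{\|\xi_N\|}{\|\xi_k\|}>\epsilon.\tag{3.9}
$$
*Then, for all $V$ in an open dense subset of $\mathcal S$, some bounded $\delta$-pseudo-orbit of $\varphi^V_T$ is not $\epsilon$-shadowed.*

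*Proof.* Let $\mathcal U$ be the set of $V\in\mathcal S$ for which $g=\varphi^V_T$ admits a finite sequence $p_0,\dots,p_J$ with
$$
\max_{k<J}\|g(p_k)-p_{k+1}\|<\delta,\qquad\min_{\|p-p_0\|\le\epsilon}\|g^J(p)-p_J\|>\epsilon.
$$
Continuing this sequence by the exact orbit of $p_J$ gives a bounded $\delta$-pseudo-orbit that is not $\epsilon$-shadowed. The set $\mathcal U$ is open by continuous dependence of solutions on the vector field. We prove that it is dense.

*Step 1: preparation.* Condition (3.9) persists under small changes of $(W,z)$, so we may assume that $W$ is normalized and strict. By Lemma 3.4 with $r$ large, we may also assume that $W=q$ outside a ball.

The points whose $\varphi^W$-orbit meets $\{x=0\}$ form the image of the $C^1$ map $(t,y)\mapsto\varphi^W_t(0,y)$. This image has measure zero because $n+1<2n$. After moving $z$ slightly, the position $x(t)$ of $\varphi_t^W(z)$ is therefore nonzero for all $t\in\mathbb R$. Write $f=\varphi^W_T$ and $z_k=f^k(z)$ for $k\in\mathbb Z$.

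*Step 2: the past is contracting.* We claim that $Df(\zeta)\to\Phi_{mI}(T)$ as $|\zeta|\to\infty$. It suffices to consider sequences with $|\zeta_j|\to\infty$ and $\zeta_j/|\zeta_j|\to e$. Since $\nabla W-\nabla q$ is bounded,
$$
|\zeta_j|^{-1}\varphi^W_t(\zeta_j)\to\Phi_{mI}(t)e,\qquad0\le t\le T.
$$
The position component of the limit is analytic and not identically zero, so it has finitely many zeros in $[0,T]$. At every other time, the Hessian of $W$ along the orbit of $\zeta_j$ equals $mI$ for large $j$. The claim follows from (3.4).

The operator $\Phi_{mI}(T)$ has spectral radius less than one, so it is a strict contraction in some norm. Also $|z_{-j}|\to\infty$ by Lemma 3.1. In that norm, all but finitely many $Df(z_{-j})$ are thus bounded by one constant less than one. Hence
$$
Df^M(z_{-M})\to0\quad\text{as }M\to\infty.\tag{3.10}
$$

*Step 3: a linearized pseudo-orbit.* Choose $\delta'<\delta$ for which (3.9) still holds. Put $v_k=0$ for $k\le0$ and
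$$
v_k=\delta'\Big(\sum_{j=1}^k\frac1{\|\xi_j\|}\Big)\xi_k,\qquad1\le k\le N.
$$
Then $\|v_{k+1}-Df(z_k)v_k\|\le\delta'$ for $k<N$, and $\|v_N\|>\epsilon$. By (3.10), we can fix $M$ such that
$$
\|v_N\|-\epsilon\,\|Df^{M+N}(z_{-M})\|>\epsilon.\tag{3.11}
$$

*Step 4: insertion.* The set $\mathcal U$ is invariant under translations and addition of constants, so it suffices to approximate a strict normalized $V$. Fix $r>0$. By Lemma 3.4, for each $R>0$ there is $U^R\in\mathcal S$ equal to $V$ for $|x|\le r$ and to $W_R$ for $|x|\ge\Lambda r$, where $\Lambda$ does not depend on $R$. Let $g$ be its time $T$-map.

Let $-M\le k\le k+j\le N$, and let $u$ range over a bounded set. For $0\le t\le jT$, the point $\varphi_t^{W_R}(Rz_k+u)$ stays within a distance of $R\varphi_t^W(z_k)$ that is bounded independently of $R$. Since $|x(t)|$ has a positive minimum on $[-MT,NT]$, this orbit segment lies in $\{|x|>\Lambda r\}$ for large $R$. So (3.1) gives
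$$
g^j(Rz_k+u)=Rf^j(z_k+u/R)=Rz_{k+j}+Df^j(z_k)u+o(1)
$$
as $R\to\infty$, uniformly in $u$.

Put $p_k=Rz_k+v_k$ for $-M\le k\le N$. Then $\|g(p_k)-p_{k+1}\|\le\delta'+o(1)$. For $\|u\|\le\epsilon$, we have
$$
\|g^{M+N}(p_{-M}+u)-p_N\|\ge\|v_N\|-\epsilon\|Df^{M+N}(z_{-M})\|-o(1).
$$
By (3.11), $U^R\in\mathcal U$ for large $R$. As $U^R=V$ on the ball of arbitrary radius $r$, the set $\mathcal U$ is dense. □

*Proof of Theorem 2.3.* By [7, Lemma 3.3], a flow has the eventual shadowing property if there are $z_*$ and $K,\sigma>0$ with $|\varphi_t(z)-z_*|\le Ke^{-\sigma t}|z-z_*|$ for all $z$ and $t\ge0$. Lemma 3.1 therefore gives the first assertion.

Cases (I) and (II) exclude each other by Baire's theorem. Suppose that (I) fails. Then $n\ge2$ by Lemma 3.2, and $a(t)\ge1$ for all $t>0$ by (3.6). Take $T=\epsilon=1$, any $\delta>0$ and an integer $N>2a(1)/\delta^2$. Choose $W,z,\xi$ with $\|\xi\|=1$ and $\|\xi_N\|\ge1/2$.

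If $\delta\|\xi_k\|>\|\xi_1\|$ for some $1\le k\le N$, then (3.9) holds with $k$ in place of $N$. Otherwise $\|\xi_k\|\le a(1)/\delta$ for all these $k$, and the left side of (3.9) is at least $N\delta^2/(2a(1))>1$. In both cases Lemma 3.5 applies. Intersecting its open dense sets for $\delta=1,\frac12,\frac13,\dots$, we obtain (II). □

It remains to bound $a(t)$ from below. We show that one additional dimension suffices to approximate any admissible linear equation by a variational equation of (1.1).

**Lemma 3.6.** *Let $n\ge2$ and $\gamma^2<L+3\mu$. If $B(t)$ is an admissible $(n-1)\times(n-1)$ matrix function, then $a(T)\ge\|\Phi_B(T)\|$ for every $T>0$.*

*Proof.* By (3.4), we may assume that $B$ is smooth, that $B-mI$ has compact support in $(0,T)$, and that $|B-mI|\le b'<b$. Since $\nu^2=m-\gamma^2/4$, for each $s>0$ the spiral
$$
c(t)=e^{-\gamma t/2}(\cos\nu t,\ s\sin\nu t,\ 0,\dots,0)
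$$
solves $\ddot c+\gamma\dot c+mc=0$. It is injective and $\dot c$ never vanishes. Let $P(t)$ be the orthogonal projection onto $\dot c(t)^\perp$, and set
$$
\Theta(t)=P(t)\begin{pmatrix}0&0\\0&B(t)-mI\end{pmatrix}P(t).
$$

For small $r_0>0$, the points $x=c(\tau)+u$ with $0<\tau<T$, $u\perp\dot c(\tau)$ and $|u|<r_0$ form a tubular neighborhood $\mathcal N$. On $\mathcal N$, the coordinates $\tau(x)$ and $u(x)$ are smooth with bounded derivatives, and $Du(c(t))=P(t)$. Hence $G(x)=\frac12\langle\Theta(\tau(x))u(x),u(x)\rangle$ satisfies
$$
G=O(|u|^2),\qquad\nabla G=O(|u|),\qquad\nabla^2G=\Theta(\tau)+O(|u|).
$$

Take $\psi$ as in (3.8) with $\Lambda r<r_0$, and put $W(x)=q(x)+\psi(u(x))G(x)$. The second term has compact support in $\mathcal N$ and is extended by zero. The first and second derivatives of $\psi\circ u$ are $O(\beta/|u|)$ and $O(\beta/|u|^2)$, respectively. Therefore
$$
|\nabla^2W-mI|\le b'+C\beta+C\Lambda r,
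$$
where $C$ is independent of $\beta$ and $r$. Choosing first $\beta$ and then $r$ small, we get $W\in\mathcal S$.

For $0\le t\le T$, we have $\nabla W(c(t))=mc(t)$ and $\nabla^2W(c(t))=mI+\Theta(t)$. Thus $(c,\dot c)$ is an orbit segment of $\varphi^W$, and $a(T)\ge\|\Phi_{mI+\Theta}(T)\|$.

Now let $s\to0$. Except at the finitely many zeros of the first coordinate of $\dot c$, the projection $P(t)$ tends to the projection onto the last $n-1$ coordinates. So $mI+\Theta\to\operatorname{diag}(m,B)$ almost everywhere, and (3.4) finishes the proof. □

**Lemma 3.7.** *If $n\ge3$, then $a(t)=e^{\chi t}$ for all $t\ge0$.*

*Proof.* By Lemma 3.3, only the lower bound is needed. If $\gamma^2\ge L+3\mu$, then $\chi^2+\gamma\chi+\mu=0$, and $V=\frac\mu2|x|^2$ gives the bound.

Otherwise $b<2\nu^2$. Choose $\theta$ with $\cos\theta=b/(2\nu^2)$ and put $s=-\gamma/2+\nu e^{i\theta}$. Then $s=\chi+i\omega$ with $\omega$ real, and
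$$
s^2+\gamma s+m=\nu^2(e^{2i\theta}+1)=be^{i\theta}.
$$
On $\mathbb R^2=\mathbb C$, define
$$
B(t)\zeta=m\zeta-b\,e^{i(\theta+2\omega t)}\bar\zeta.
$$
This operator is symmetric with eigenvalues $\mu$ and $L$. The function $w(t)=e^{st}$ satisfies $Bw=(m-be^{i\theta})w$, so it solves (3.3) with $H=B$. Moreover, $\|(w,\dot w)(t)\|=e^{\chi t}\|(w,\dot w)(0)\|$. Extend $B$ by $mI$ on $n-3$ further coordinates and apply Lemma 3.6. □

*Proof of Theorem 2.4.* The case $n=1$ is Lemma 3.2. For $n\ge3$, Lemma 3.7 and (3.6) show that (I) is equivalent to $\chi<0$. By Lemma 3.3, this means $\gamma>\Gamma$. □

*Proof of Theorem 2.5.* Put $\vartheta=e^{\chi T}$. Lemma 3.3 and (3.5) give $\vartheta<1$ and the radius $\delta/(1-\vartheta)$.

Let $0<\epsilon<\delta/(1-\vartheta)$. Choose $N$ and $0<c<1$ such that $c\,\delta\sum_{i=0}^{N-1}\vartheta^i>\epsilon$. By Lemma 3.7, there are $W,z,\xi$ with $\|\xi\|=1$ and $\|\xi_N\|\ge c\,\vartheta^N$. Since $\|\xi_k\|\le\vartheta^k$, condition (3.9) holds.

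Intersect the open dense sets of Lemma 3.5 over all rational pairs $(\delta,\epsilon)$ of this kind. An arbitrary pair reduces to a rational one by slightly decreasing $\delta$ and increasing $\epsilon$. □

**Remark 3.8.** The pseudo-orbits in Lemma 3.5 start far from the minimizer, but (II) also has a consequence on bounded sets. Given $C>0$, the proof of Theorem 2.3 provides a normalized $V$ and a bounded $(1/C)$-pseudo-orbit of $\varphi^V_1$ that is not $1$-shadowed. Rescale it by (3.1). For every small $\delta>0$, we obtain a normalized objective in $\mathcal S$ and a $\delta$-pseudo-orbit in the unit ball that is not $C\delta$-shadowed. Thus, in case (II), no Lipschitz shadowing constant works for the whole class even near the minimizer.

## 4. Shadowing below the threshold in dimension two

The example of Lemma 3.7 uses two dimensions for a rotating Hessian and a third for the motion of the orbit. In the plane these roles compete, and the answer changes.

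**Theorem 4.1.** *Let $n=2$. If $0<\gamma\le\Gamma/2$, then* (II) *holds. On the other hand, there is $\eta=\eta(\mu,L)>0$ such that* (I) *holds for all $\gamma>\Gamma-\eta$.*

The second assertion rests on the following lemma. Its proof shows that, at $\gamma=\Gamma$, only a uniformly rotating Hessian can prevent contraction, and that no limit of planar objectives has such a Hessian along a nonconstant orbit.

**Lemma 4.2.** *Let $n=2$ and $\gamma=\sqrt L-\sqrt\mu$. Then* (I) *holds for the parameters $(\gamma',\mu,L')$ whenever $(\gamma',L')$ is sufficiently close to $(\gamma,L)$.*

*Proof.* The symbols $m,b,\nu,q$ and $\|\cdot\|$ refer to $(\gamma,\mu,L)$. Here
$$
\nu=\tfrac12(\sqrt L+\sqrt\mu),\qquad b=\gamma\nu,\qquad\nu^2+\gamma^2/4=m.
$$
Suppose that (I) fails for a sequence $(\gamma_j,L_j)\to(\gamma,L)$.

*Step 1: passage to the limit.* By (3.6), there are normalized objectives $V_j$ in the corresponding classes, points $z_j$ and vectors $\xi_j$ such that
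$$
\|\xi_j\|=1,\qquad\|D\varphi_1^{V_j}(z_j)\xi_j\|>1-1/j,
$$
where the flow has friction $\gamma_j$. We may assume $z_j\ne0$ by continuity, and then $|z_j|=1$ by (3.1). Let $x_j(t)$ be the position along the orbit of $z_j$, and let $H_j(t)=\nabla^2V_j(x_j(t))$.

Along a subsequence, $z_j$ and $\xi_j$ converge, $V_j\to V$ in $C^1$ on compact sets, and $H_j\to H$ weakly$^*$ in $L^\infty(0,1)$. The function $G=(V-q)/b$ has a $1$-Lipschitz gradient. Also $H=mI+bS$, where $S(t)$ is symmetric and $|S(t)|\le1$. By (3.4), equation (3.3) has a solution $w$ such that $Q=\|(w,\dot w)\|^2$ satisfies $Q(1)\ge Q(0)=1$.

The velocity $\dot x_j$ solves the variational equation along its own orbit, and its initial data are bounded away from zero by (3.2). Hence $x_j\to x$ in $C^2[0,1]$, where $v=\dot x$ is a nonzero solution of (3.3). We pass to the limit in
$$
\nabla V_j(x_j(t))-\nabla V_j(x_j(0))=\int_0^tH_j\dot x_j
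$$
and find that $g(t)=\nabla G(x(t))$ satisfies
$$
\dot g=Sv.\tag{4.1}
$$

*Step 2: the limit Hessian rotates uniformly.* With $p=\dot w+\frac\gamma2w$, identity (3.7) becomes
$$
\dot Q=-\gamma|p+\nu Sw|^2-\gamma\nu^2\big(|w|^2-|Sw|^2\big).
$$
Both terms are nonpositive. Thus $Q\equiv1$, and $p=-\nu Sw$ and $|Sw|=|w|$ almost everywhere.

It follows that $|p|=\nu|w|$ and $2\nu^2|w|^2=1$. Hence $\dot w\perp w$ and $|\dot w|^2=(\nu^2-\gamma^2/4)|w|^2$. Identify $\mathbb R^2$ with $\mathbb C$. Since $\dot w$ is continuous, there is a real constant $\omega$ such that
$$
\dot w=i\omega w,\qquad\omega^2=\nu^2-\gamma^2/4=\sqrt{\mu L}.
$$

Consequently $Sw=-\nu^{-1}(\gamma/2+i\omega)w$, so $w$ is not an eigenvector of the real symmetric matrix $S$. The two eigenvalues of $S$ are therefore distinct, and $w$ has a nonzero component in each eigenspace. From $|Sw|=|w|$ and $|S|\le1$, the eigenvalues are $1$ and $-1$. So $S$ is a reflection, which is determined by its value at $w$:
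$$
S(t)\zeta=e^{2i\phi(t)}\bar\zeta,\qquad\phi(t)=\omega t+\phi_0,\tag{4.2}
$$
for a constant $\phi_0$. We redefine $S$ on a null set so that (4.2) holds everywhere. Then $S$ is smooth, and so are $v$, $x$ and $g$.

*Step 3: the velocity is an eigenvector.* Since $\nabla G$ is $1$-Lipschitz, any two points $x_\pm$ with gradients $g_\pm=\nabla G(x_\pm)$ satisfy
$$
\Big|G(x_+)-G(x_-)-\tfrac12\langle g_++g_-,x_+-x_-\rangle\Big|\le\tfrac14\big(|x_+-x_-|^2-|g_+-g_-|^2\big).\tag{4.3}
$$
This is a form of the interpolation inequality of [13]; see the Appendix.

Apply it to $x_\pm=x(t\pm h)$, where $0<t<1$ and $h\to0^+$. By (4.1),
$$
x_+-x_-=2hv+O(h^3),\qquad g_+-g_-=2hSv+O(h^3).
$$
As $|Sv|=|v|$, the right side of (4.3) is $O(h^4)$. The expression inside the absolute value equals
$$
\int_{-h}^h\Big\langle g(t+s)-\frac{g_++g_-}2,\ v(t+s)\Big\rangle ds.
$$
The first factor is $s\dot g(t)+\frac12(s^2-h^2)\ddot g(t)+O(h^3)$. By (4.1) and the symmetry of $S$, the integral is
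$$
\tfrac23h^3\big(\langle\dot g,\dot v\rangle-\langle\ddot g,v\rangle\big)+O(h^4)=-\tfrac23h^3\langle\dot Sv,v\rangle+O(h^4).
$$
Hence $\langle\dot Sv,v\rangle=0$ on $(0,1)$. Write $v=e^{i\phi}(u_1+iu_2)$ with $u_1,u_2$ real. By (4.2), $\langle\dot Sv,v\rangle=4\omega u_1u_2$, so $u_1u_2\equiv0$.

*Step 4: contradiction.* Since $v\not\equiv0$, there is an open interval on which $v=\varrho e^{i\phi}$ or $v=i\varrho e^{i\phi}$, with $\varrho$ real and nowhere zero. On this interval $Hv=kv$, where $k=L$ or $k=\mu$, respectively. Substituting $v$ in (3.3) and separating real and imaginary parts, we get
$$
\omega(2\dot\varrho+\gamma\varrho)=0,\qquad\ddot\varrho+\gamma\dot\varrho+(k-\omega^2)\varrho=0.
$$
Thus $\dot\varrho=-\frac\gamma2\varrho$ and $k=\omega^2+\gamma^2/4=\nu^2$. This is impossible because $\mu<\nu^2<L$. □

*Proof of Theorem 4.1.* The second assertion follows from Lemmas 3.3 and 4.2. For the first, let $\gamma\le\Gamma/2$. We use the classical mechanism of parametric resonance in the scalar equation
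$$
\ddot w+\gamma\dot w+h(t)w=0,\qquad w(0)=-1,\quad\dot w(0)=0.
$$
Start with $h=L$. Since $\gamma<2\sqrt L$, the solution increases to $0$ at a finite time $t_1$, and $\dot w(t_1)>0$. Then switch to $h=\mu$. Solutions with constant $h=\mu$ tend to zero, so $\dot w$ has a first zero $t_2>t_1$.

The function $\varrho=(\dot w^2+hw^2)^{1/2}$ is positive on $[0,t_2]$, and it is continuous at $t_1$ because $w(t_1)=0$. Away from $t_1$, we have $\dot\varrho=-\gamma\dot w^2/\varrho\ge-\gamma\dot w$. So $\varrho+\gamma w$ is nondecreasing, and
$$
(\sqrt\mu+\gamma)\,w(t_2)\ge\sqrt L-\gamma\ge\sqrt\mu+\gamma.
$$
Hence $(1,0)$ is an eigenvector of $\Phi_h(t_2)$ with eigenvalue $-w(t_2)\le-1$.

Extend $h$ with period $t_2$. Since $\gamma^2<L+3\mu$, Lemma 3.6 gives $a(kt_2)\ge\|\Phi_h(t_2)^k\|\ge1$ for all $k\in\mathbb N$. Thus (I) fails, and (II) holds by Theorem 2.3. □

We now specialize to the usual accelerated choice of friction.

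**Corollary 4.3.** *Let $\gamma=2\sqrt\mu$ and $\kappa=L/\mu$. If $n=1$, then* (I) *holds for all $\kappa$. If $n\ge3$, then* (I) *holds for $\kappa<9$ and* (II) *holds for $\kappa\ge9$. If $n=2$, there is a constant $\kappa_2\in(9,25]$ such that* (I) *holds for $\kappa<\kappa_2$ and* (II) *holds for $\kappa>\kappa_2$.*

*Proof.* Rescaling time and velocity, we may assume $\mu=1$ and $\gamma=2$. For $n\ne2$, apply Theorems 2.3 and 2.4. Let $n=2$. The class $\mathcal S$ grows with $L$, so the values of $\kappa$ for which (I) holds form an initial interval of $(1,\infty)$. Its right endpoint exceeds $9$ by Lemma 4.2 and is at most $25$ by Theorem 4.1. □

## 5. Conclusion

Under (H1) and (H2), any positive friction gives the second-order ADMM flow the eventual shadowing property. Shadowing of whole trajectories, for all objectives in the class, requires more as soon as $n\ge2$. It forces $\gamma>(\sqrt L-\sqrt\mu)/2$ in the plane, and it is equivalent to $\gamma>\sqrt L-\sqrt\mu$ in higher dimensions. Whenever it fails for one objective in the class, it fails for a generic one.

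The exact planar threshold remains open. Lemma 4.2 is proved by compactness and gives no numerical value for $\eta$. It would be interesting to determine $\kappa_2$.

## 6. Appendix

*Independence of the time step.* Let $\varphi=\varphi^V$ and $T,T'>0$, and suppose that $\varphi_{T'}$ has the shadowing property. Given a $\delta$-pseudo-orbit $(z_k)$ of $\varphi_T$, put $z(t)=\varphi_{t-kT}(z_k)$ for $kT\le t<(k+1)T$. The maps $\varphi_s$, $0\le s\le T'$, have a common Lipschitz constant $C$. The curve $z(\cdot)$ has at most $T'/T+1$ jumps in an interval of length $T'$, each of size at most $\delta$. With $C'=C(T'/T+1)$, we get
$$
\|z(t+s)-\varphi_s(z(t))\|\le C'\delta,\qquad t\ge0,\quad0\le s\le T'.
$$
In particular, $(z(jT'))_{j\ge0}$ is a $C'\delta$-pseudo-orbit of $\varphi_{T'}$. If it is $\epsilon$-shadowed by $p$, then $\|\varphi_t(p)-z(t)\|\le C\epsilon+C'\delta$ for all $t\ge0$. Hence $\varphi_T$ has the shadowing property.

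*Proof of* (4.3). By [9, Theorem 2.1.5], a convex function $J$ on $\mathbb R^n$ with $\ell$-Lipschitz gradient satisfies
$$
J(x_+)\ge J(x_-)+\langle\nabla J(x_-),x_+-x_-\rangle+\frac1{2\ell}|\nabla J(x_+)-\nabla J(x_-)|^2.
$$
Apply this to $J=\frac12|\cdot|^2+G$ with $\ell=2$. Expanding the square gives
$$
G(x_+)-G(x_-)-\tfrac12\langle g_++g_-,x_+-x_-\rangle\ge-\tfrac14\big(|x_+-x_-|^2-|g_+-g_-|^2\big).
$$
The same inequality for $-G$ completes the proof. □
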